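# Tight Bounds for Baker's Technique and Convex Relaxations of MAP Estimation on Graphs with Few Crossings per Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Baker's technique gives approximation schemes for maximizing a sum of nonnegative pairwise potentials on a graph drawn on a fixed surface with at most $\varphi$ crossings per edge. With $q$ labels, the running time is a power of $q$ whose exponent depends on $\varphi$ and on the approximation ratio $r>1$. We show that, for edge deletion and for convex relaxations, the best exponent has order

$$\kappa(\varphi,r)=1+\frac{\sqrt\varphi}{r}+\frac{\varphi}{r^2\ln r}.$$

Given the drawing, an $r$-approximation can be found in expected time $q^{O(\kappa)}(n\varphi)^{O(1)}$, and a linear program of that size has gap at most $r$. Conversely, whenever $\kappa$ exceeds an absolute constant, we construct a graph on which ratio $r$ requires subgraphs of treewidth $\Omega(\kappa)$ and $\Omega(\kappa)$ levels of the sum-of-squares hierarchy. For all sufficiently large $q$, every linear or semidefinite relaxation with gap at most $r$ on this graph has size $q^{\Omega(\kappa)}$. The lower bounds are unconditional. They do not cover arbitrary algorithms.

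## 1 Introduction

### 1.1 The Model

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $q\ge2$. Vertices carry potentials $\psi_i:[q]\to\mathbb R$ and edges carry potentials $\psi_{ij}:[q]^2\to\mathbb R$. The energy of a configuration $\sigma\in[q]^V$ is

$$\mathcal E(\sigma)=\sum_{i\in V}\psi_i(\sigma_i)+\sum_{ij\in E}\psi_{ij}(\sigma_i,\sigma_j).$$

Maximum a posteriori (MAP) estimation asks for the largest energy, denoted $\mathrm{OPT}$. An *$r$-approximation* is a configuration of energy at least $\mathrm{OPT}/r$.

Wang (2014) assumes that each function $f_i=\psi_i+\sum_j\alpha_{ij}\psi_{ij}$ is nonnegative, for given coefficients with $\alpha_{ij}+\alpha_{ji}=1$. Put $m_{ij}(x)=\min_y\alpha_{ij}\psi_{ij}(x,y)$. Under that assumption, the potentials

$$\psi_i(\sigma_i)+\sum_jm_{ij}(\sigma_i)\qquad\text{and}\qquad\psi_{ij}(\sigma_i,\sigma_j)-m_{ij}(\sigma_i)-m_{ji}(\sigma_j)$$

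are nonnegative and define the same energy. We therefore take all potentials to be nonnegative.

Our subject is the cost of an $r$-approximation when $G$ is drawn with at most $\varphi$ crossings per edge. The closest earlier work is the following.

**Approximation schemes.** Grigoriev and Bodlaender (2007) extended the method of Baker (1994) to these graphs, and Wang (2014) applied it to MAP estimation. Wang treats $\varphi$ as a constant. Keeping track of it in his analysis gives the exponent $O(\varphi^2/\epsilon)$ for error $\epsilon$. The layered treewidth bound of Dujmović, Eppstein and Wood (2017) improves this to $O(\varphi/\epsilon)$. Combined with a standard colouring argument, it gives $O(1+\varphi/r)$ for $r\ge2$.

**Forests.** A graph with such a drawing in the plane has $O(\sqrt\varphi\,n)$ edges (Pach and Tóth, 1997). It is therefore a union of $O(\sqrt\varphi)$ forests, and a constant exponent suffices for ratio $O(\sqrt\varphi)$.

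**Random partitions.** Asplund, Do, Hamm and Jain (2019), following Pach, Székely, Tóth and Tóth (2018), split a drawing into $r$ drawings by a random vertex partition. Under additional hypotheses, each has $O(\varphi/r^2)$ crossings per edge. This points to the exponent $\varphi/r^2$. We show that this value is too large in one range of $r$ and too small in another.

**Relaxations and hardness.** Romero, Wrochna and Živný (2019) showed that Sherali–Adams relaxations inherit the guarantees of Baker-type decompositions. Running-time lower bounds were proved for planar instances (Marx, 2007; Manurangsi and Moshkovitz, 2014) and for instances with few variables (Dinur and Manurangsi, 2018). Those bounds do not give a trade-off between $\varphi$ and $r$. They also assume the Exponential Time Hypothesis, whose recent refutation is discussed by the MIT Hardness Group (2026).

### 1.2 Main Results

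Throughout, $\varphi\ge1$ is an integer, $r>1$ is real, and

$$\kappa=1+\frac{\sqrt\varphi}{r}+\frac{\varphi}{r^2\ln r}.$$

An *$(r,k)$-family* for $G$ is a nonempty list of spanning subgraphs of treewidth at most $k$ such that every edge lies in at least a $1/r$ fraction of them. Baker's technique works by producing such a list. Our positive result is the following.

**Theorem 1.1.** *Fix a surface, and let $G$ be given with a drawing on it that has at most $\varphi$ crossings per edge. Then $G$ has an $(r,O(\kappa))$-family. For nonnegative potentials:*

1. *an $r$-approximation can be computed in expected time $q^{O(\kappa)}(n\varphi)^{O(1)}$;*
2. *there is a linear relaxation of size $q^{O(\kappa)}(n\varphi)^{O(1)}$ with gap at most $r$;*
3. *some level $O(\kappa)$ of the sum-of-squares hierarchy has gap at most $r$.*

*The constants depend only on the surface.*

The negative result matches it, already in the plane.

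**Theorem 1.2.** *There are absolute constants $c_0,\kappa_0>0$ such that, if $\kappa\ge\kappa_0$, there are an integer $t\ge c_0\kappa$ and a graph $G=(V,E)$, drawn in the plane with at most $\varphi$ crossings per edge, with the following properties.*

1. *Every subgraph with at least $|E|/r$ edges has treewidth at least $t$.*
2. *For some $0/1$ edge potentials with $\exp(O(\ln^2(2r)))$ labels, level $t$ of the sum-of-squares hierarchy has gap greater than $r$.*
3. *For every $q$ that is sufficiently large in terms of $\varphi$ and $r$, every linear or semidefinite relaxation for $(G,q)$ with gap at most $r$ has size at least $q^{t/20}$.*

The feasible region of a relaxation may depend on $G$ and $q$ in any way. The potentials enter only through its objective function.

Since a subgraph containing an edge has treewidth at least $1$, the two theorems settle the combinatorial question for all parameters.

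**Corollary 1.3.** *On a fixed surface, the least $k$ such that every graph with at most $\varphi$ crossings per edge has an $(r,k)$-family is $\Theta(\kappa(\varphi,r))$, uniformly in $\varphi\ge1$ and $r>1$.*

For large $\varphi$, the nonconstant ranges are as follows.

| Ratio | Order of the exponent |
|---|---|
| $r=1+\epsilon\le2$ | $\varphi/\epsilon$ |
| $2\le r\le\sqrt\varphi/\ln\varphi$ | $\varphi/(r^2\ln r)$ |
| $\sqrt\varphi/\ln\varphi\le r\le\sqrt\varphi$ | $\sqrt\varphi/r$ |

In the first row, the upper bound is due to Dujmović et al. (2017), and our example follows their use of subdivided expanders. The contribution here is the other two rows, together with the lower bounds for relaxations in all three.

### 1.3 Content Organization

Section 2 collects definitions and quoted results. Section 3 applies Baker's technique and reduces Theorem 1.1 to a lemma on weighted graphs. Section 4 proves that lemma. Section 5 proves Theorem 1.2.

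## 2 Preliminaries

### 2.1 Tree decomposition and treewidth

A tree decomposition of $G$ assigns to each vertex a nonempty subtree of a tree $T$, so that adjacent vertices receive intersecting subtrees. The *bag* of a node is the set of vertices whose subtrees contain it. Treewidth is the minimum, over all tree decompositions, of the largest bag size minus one.

We use three standard facts.

- A chordal graph with clique number $k+1$ has treewidth $k$.
- A graph of treewidth at most $k$ has at most $k|V|$ edges.
- Suppose each bag carries a distribution on its labelings, and adjacent bags have equal marginals on their intersection. Then these distributions are marginals of one distribution on configurations. We refer to this as *gluing*.

### 2.2 Drawings

Edges are drawn as simple curves that pass through no vertices other than their ends, and no three edges cross at one point. The *crossing parameter* of a drawing is the largest number of crossings on an edge.

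**Lemma 2.1** (Eppstein, 2000; Dujmović, Morin and Wood, 2017). *Let a connected graph be embedded in a surface of Euler genus $g$, and fix a rooted spanning tree. In polynomial time one can find a tree decomposition in which every bag is covered by $2g+3$ paths of the spanning tree, each ending at the root.*

This is the tree–cotree construction in the proof of the layered treewidth bound of Dujmović, Morin and Wood. That construction applies to any spanning tree.

### 2.3 Relaxations

For a configuration $\sigma$, let $\mu^\sigma$ be the $0/1$ vector that records the label of each vertex and the label pair of each edge. Thus $\mathcal E(\sigma)=\langle\psi,\mu^\sigma\rangle$.

A *semidefinite relaxation of size $R$* for $(G,q)$ is a set $Q$ that contains every $\mu^\sigma$ and is an affine image of an affine slice of the cone of $R\times R$ positive semidefinite matrices. A *linear relaxation* is the special case of diagonal matrices. The relaxation has *gap at most $r$* if

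$$\sup_{\mu\in Q}\langle\psi,\mu\rangle\le r\cdot\mathrm{OPT}\qquad\text{for all }\psi\ge0.$$

Let $\mathcal J_t$ be the linear span of the real functions of $\sigma$ that depend on at most $t$ vertices. A *level-$t$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on $\mathcal J_{2t}$ such that $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[h^2]\ge0$ for all $h\in\mathcal J_t$. Level $t$ of the sum-of-squares hierarchy maximizes $\tilde{\mathbb E}[\mathcal E]$ over these functionals.

An indicator function equals its own square. Hence a level-$t$ pseudo-expectation defines consistent distributions on all sets of at most $t$ vertices.

### 2.4 Positive semidefinite rank

The *psd rank* of a nonnegative matrix $M$ is the least $R$ for which $M_{ij}=\operatorname{tr}(A_iB_j)$ with positive semidefinite $R\times R$ matrices $A_i,B_j$.

**Lemma 2.2** (factorization theorem; see Gouveia, Parrilo and Thomas, 2013). *Let $Q$ be a relaxation of size $R$. If $\mu_j\in Q$ and the affine functions $h_i$ are nonnegative on $Q$, then the matrix $(h_i(\mu_j))$ has psd rank at most $R+1$.*

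For $f:\{0,1\}^m\to\mathbb R_{\ge0}$, let $\deg_{\rm sos}f$ be the least $d$ such that $f$ is a sum of squares of functions of degree at most $d/2$.

**Theorem 2.3** (Lee, Raghavendra and Steurer, 2015). *Suppose $\deg_{\rm sos}f=d+2$. There is $C_f>0$ such that, for all $N\ge2m$, the matrix $M(S,x)=f(x_S)$, indexed by the $m$-subsets $S\subseteq[N]$ and by $x\in\{0,1\}^N$, has psd rank at least $C_f(N/\log N)^{d/4}$.*

## 3 Baker's Technique and the Upper Bound

We first record what a family of subgraphs provides.

**Lemma 3.1.** *Suppose an $(r,k)$-family $F_1,\dots,F_R$ is given with tree decompositions. Then an $r$-approximation can be found in time $q^{k+1}Rn^{O(1)}$. A linear relaxation of that size has gap at most $r$, and so does level $k+1$ of the sum-of-squares hierarchy.*

*Proof.* Let $\psi^{(i)}$ consist of all vertex potentials and the edge potentials of $F_i$. For every nonnegative vector $\mu$,

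$$\frac1R\sum_i\langle\psi^{(i)},\mu\rangle\ge\frac1r\langle\psi,\mu\rangle.\tag{1}$$

Maximize each $\langle\psi^{(i)},\mu^\sigma\rangle$ by dynamic programming and return the best configuration found. Apply (1) to an optimal configuration. Since $\psi\ge\psi^{(i)}$, the output is an $r$-approximation.

The linear program has a distribution on each bag of each $F_i$. It requires agreement between adjacent bags, and agreement with one common vector $\mu$ of vertex and edge marginals. Gluing gives $\langle\psi^{(i)},\mu\rangle\le\mathrm{OPT}$ for every $i$, so (1) bounds the gap. A pseudo-expectation of level $k+1$ gives a feasible point of this program. ∎

Ordinary treewidth does not distinguish a separator made of $\varphi$ vertices from one made of $\varphi$ edges. We need that distinction.

**Definition 3.2.** An *$(a,b)$-layout* of a graph is a tree $T$ with a nonempty subtree $T_v$ for each vertex and a nonempty subtree $T_e$ for each edge. The subtree $T_e$ must meet $T_v$ whenever $v$ is an end of $e$. Every node lies in at most $a$ vertex subtrees and at most $b$ edge subtrees.

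Merging each $T_e$ into the subtree of one end of $e$ shows that such a graph has treewidth less than $a+b$.

**Lemma 3.3.** *Let $G$ be drawn with crossing parameter at most $\varphi$ on a surface of Euler genus $g$, and put $\gamma=2g+3$. For each integer $s\ge2$, one can compute $4\varphi s$ spanning subgraphs with $(2\gamma s,8\gamma\varphi s)$-layouts, so that each edge lies in at least a $1-1/s$ fraction of them. The time is polynomial in $n,\varphi,s$.*

*Proof.* Turn every crossing into a vertex. At each end of each edge, insert $\varphi$ further vertices before the first crossing. In the resulting embedded graph $P$, an edge $e$ has become a path $P_e$ of length at most $4\varphi$. Distinct original vertices have distance greater than $2\varphi$.

Treat the components of $P$ separately. Apply Lemma 2.1 to a breadth-first search tree. For each of the $4\varphi s$ offsets, group the search levels into slabs of $4\varphi s$ consecutive levels. Keep $e$ if $P_e$ lies in one slab. At most $4\varphi$ offsets discard a given edge.

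Fix an offset. For each slab, take a copy of the tree decomposition restricted to that slab, and join all copies into one tree. Let $T_v$ consist of the nodes whose bags contain $v$. For a kept edge $e$, let $T_e$ consist of the nodes whose bags contain an interior vertex of $P_e$. These sets are subtrees with the required intersections.

A root path meets a slab in a path on at most $4\varphi s$ vertices, of which at most $2s$ are original. Every other vertex is interior to at most two paths $P_e$. Each bag is covered by $\gamma$ root paths, which gives both bounds. ∎

The main step is the next lemma, proved in Section 4.

**Lemma 3.4.** *For every integer $a\ge1$ there are constants $c\in(0,1)$ and $C_0$ with the following property. Let $G$ be given with an $(a,a\varphi)$-layout and positive edge weights $w$. Let $k$ be an integer with $1\le k\le\varphi/C_0$, and put*

$$L=\min\{k,\ln(\varphi/k)\}.$$

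*A randomized polynomial-time algorithm finds a subgraph, with a tree decomposition of width at most $k$, whose expected weight is at least $c\sqrt{kL/\varphi}\;w(E)$.*

*Proof of Theorem 1.1.* By Lemma 3.1, it is enough to construct the family in expected time polynomial in $n,\varphi,\kappa$.

If $r\le2$, use Lemma 3.3 with $s=\lceil r/(r-1)\rceil\le3/\ln r$. The treewidth is $O(\varphi s)=O(\kappa)$.

Now let $r>2$. Take the constants of Lemma 3.4 for $a=16\gamma$. Put $C_1=(16/c)^2$, enlarge $C_0$ so that $C_0\ge C_1$, and set $k=\lceil C_1\kappa\rceil$. Apply Lemma 3.3 with $s=2$. If $k>\varphi/C_0$, the resulting subgraphs already have treewidth $O(k)$ and we are done.

Otherwise put $\rho=c\sqrt{kL/\varphi}$. Each of the subgraphs has an $(a,a\varphi)$-layout, and we process it by the standard multiplicative weights method. For any weights, a run of Lemma 3.4 returns at least a $\rho/2$ fraction of the total weight with probability at least $\rho/2$. So we can repeat it until it does.

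Start with unit weights. In each round, obtain such an output and halve the weights of its edges. Run $R=\lceil8\ln(2n^2)/\rho\rceil$ rounds. Each round multiplies the total weight by at most $1-\rho/4$. An edge chosen $j$ times therefore satisfies

$$2^{-j}\le n^2e^{-\rho R/4}\le e^{-\rho R/8},$$

so $j\ge\rho R/8$. Collecting the outputs for all offsets gives a $(16/\rho,k)$-family.

It remains to check that $16/\rho\le r$, which is the inequality $kL\ge C_1\varphi/r^2$.

- If $L=k$, it follows from $k\ge C_1\sqrt\varphi/r$.
- If $L=\ln(\varphi/k)\ge\ln r$, it follows from $k\ge C_1\varphi/(r^2\ln r)$.
- In the remaining case $C_1\le\varphi/k<r$, so $kL\ge k>\varphi/r\ge C_1\varphi/r^2$. ∎

## 4 Graph Decompositions

This section proves Lemma 3.4. Implicit constants depend only on $a$.

A separator that cuts $\varphi$ edges is cheap for a piece containing many more than $\varphi/d$ vertices of degree $d$. Weights complicate this, because heavy and light edges may call for different separators. The first lemma chooses separators for all weight scales together.

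### 4.1 Nested Vertex Sets

**Lemma 4.1.** *Let $G$ have an $(a,a\varphi)$-layout and let $M\ge1$ be an integer. Let $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_J\subseteq V$ satisfy $\sum_{i\le j}|U_i|\le3|U_j|$ for all $j$. In polynomial time one can find a graph $H$ on $U_J$ such that, for every $j$:*

1. *each $v\in U_j\setminus U_{j-1}$, together with its $H$-neighbours in $U_j$, forms a clique of size at most $M$;*
2. *at most $(6a\varphi/M+2a)|U_j|$ edges of $G[U_j]$ are missing from $H$.*

*Proof.* Root the layout tree $T$. For a given $j$, place a token on the top node of $T_v$ for every $v\in U_j$. Repeatedly choose a deepest node whose rooted subtree holds more than $M$ tokens, add it to a set $Y_j$, and remove those tokens. Then $|Y_j|\le|U_j|/M$, and each component of $T-Y_j$ held at most $M$ tokens at the start.

Let $X_j$ be the closure of $Y_1\cup\dots\cup Y_j$ under lowest common ancestors. The sets $X_j$ increase with $j$. Taking the closure at most doubles the size, so

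$$|X_j|\le6|U_j|/M.$$

Each component of $T-X_j$ is adjacent to at most two nodes of $X_j$. At most one lies above it, and two below it would have their lowest common ancestor inside it.

For distinct $u,v\in U_J$, let $i$ be the least index with $u,v\in U_i$. Join $u$ and $v$ in $H$ if $T_u$ and $T_v$ are contained in the same component of $T-X_i$.

For property 1, suppose $v$ has an $H$-neighbour in $U_j$. The subtrees of $v$ and of all such neighbours lie in one component of $T-X_j$. The token bound allows at most $M$ such vertices. Their subtrees also lie in one component of $T-X_i$ for each $i\le j$, so they form a clique.

For property 2, let $e=uv$ be an edge of $G[U_j]$ missing from $H$. The connected set $T_u\cup T_e\cup T_v$ must meet $X_j$. At most $a\varphi|X_j|\le6a\varphi|U_j|/M$ edges have $T_e$ meeting $X_j$.

Consider the other missing edges. Let $Z$ be the set of $v\in U_j$ for which $T_v$ meets $X_j$. Each of these edges has an end in $Z$, and its subtree lies in a component $P$ of $T-X_j$. Let $Z_P$ be the set of vertices of $Z$ whose subtrees meet $P$. Each such subtree contains a neighbour of $P$, so $|Z_P|\le2a$.

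A vertex outside $Z$ has its subtree in a single component, so it meets at most $2a$ of the edges under consideration. For the edges with both ends in $Z$, contracting each component of $T-X_j$ gives a tree decomposition on $Z$ with bags of size at most $2a$. There are thus at most $2a|Z|$ of them. The two counts add up to at most $2a|U_j|$. ∎

List the vertices in the order in which they enter the sets $U_j$. By property 1, the earlier neighbours of each vertex form a clique. Hence $H$ is chordal, and greedy colouring gives a proper colouring with $M$ colours. Any $h$ colour classes induce a chordal graph of clique number at most $h$.

### 4.2 Weighted Cores

Put

$$x=\varphi/k,\qquad D=\lceil\sqrt{xL}\,\rceil.$$

The fraction of the weight that we must keep has order $L/D$, which is also the order of $kD/\varphi$. We have $1\le L\le\ln x$. By choosing $C_0$ large, we may assume

$$D/L^2\ge x^{1/4},\qquad\varphi/(kD)\ge x^{1/4},\qquad x^{1/4}\ge\max\{32a,8L\}.\tag{2}$$

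The *$d$-core* of a graph is its largest subgraph of minimum degree at least $d$. The number of edges of a graph is at most the sum, over $d\ge1$, of the number of vertices in its $d$-core. To see this, repeatedly delete a vertex of minimum degree. A vertex deleted with degree $d$ belongs to the $d$-core.

For $\tau>0$, let $V_d(\tau)$ be the vertex set of the $d$-core of the graph formed by the edges of weight at least $\tau$. Define

$$A_d=\int_0^\infty|V_d(\tau)|\,d\tau,\qquad A=\sum_{d=1}^DA_d.$$

The sequence $A_d$ is nonincreasing. We distinguish two cases according to the size of $A$.

### 4.3 The Dense Case

Suppose $A\le w(E)/10$.

Order the vertices so that every $V_D(\tau)$ is a prefix. Let $U_j$ be the prefix of size $\min\{2^j,n\}$ for $j\ge1$, stopping when it equals $V$. Apply Lemma 4.1 with $M=\lceil6a\varphi/D\rceil$. By (2), at most $2D|U_j|$ edges of $G[U_j]$ are missing from $H$.

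Call an edge $e$ *loose* if its ends are not both in $V_D(w_e)$. The loose edges contain no subgraph of minimum degree at least $D$, because the lightest edge of such a subgraph would not be loose. So the number of loose edges of weight at least $\tau$ is at most $\sum_{d<D}|V_d(\tau)|$. Integrating over $\tau$, the loose edges have total weight at most $A$.

Every other edge of weight at least $\tau$ has both ends in $V_D(\tau)$. If this set is nonempty, it lies in some $U_j$ with $|U_j|\le2|V_D(\tau)|$. Hence at most $4D|V_D(\tau)|$ of these edges are missing from $H$. Integrating again, the missing edges that are not loose have weight at most $4DA_D\le4A$.

The edges common to $G$ and $H$ therefore have weight at least $w(E)-5A\ge w(E)/2$.

Colour $H$ with $M$ colours, and add unused colours until their number is divisible by $k+1$. Partition the colours uniformly at random into groups of size $k+1$. Keep a common edge if the colours of its ends fall in the same group.

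Each group induces a chordal subgraph of $H$ with clique number at most $k+1$, so the kept graph has treewidth at most $k$. Since $M\ge k$ by (2), each common edge is kept with probability at least

$$\frac{k}{M+k}=\Omega(kD/\varphi).$$

This proves Lemma 3.4 in the dense case.

### 4.4 The Sparse Case

Suppose $A>w(E)/10$. Since $\sum_{d\le D}d^{-1/2}\le2\sqrt D$, some $d\le D$ has $A_d\ge A/(2\sqrt{dD})$. Fix this $d$ and put $y=d/D$. It suffices to keep expected weight

$$\Omega(L\sqrt y\,A_d),\tag{3}$$

because $L\sqrt y\,A_d\ge LA/(2D)$.

If $d\le D/L^2$, take a maximum-weight spanning forest. For each $\tau$ it has at least $|V_1(\tau)|/2\ge|V_d(\tau)|/2$ edges of weight at least $\tau$. Its weight is at least $A_d/2$. This gives (3), since $L\sqrt y\le1$.

From now on $d>D/L^2$. By (2), $d\ge32a$ and $d\ge8L$.

**Selecting edges.** Let $\tau_1$ be the largest threshold with $V_d(\tau_1)\ne\emptyset$. Let $\tau_{j+1}$ be the largest positive threshold with $|V_d(\tau_{j+1})|\ge2|V_d(\tau_j)|$, as long as one exists. Denote the last threshold by $\tau_J$, and put $\tau_{J+1}=0$ and $U_j=V_d(\tau_j)$. Then

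$$A_d\le2\sum_j(\tau_j-\tau_{j+1})|U_j|.$$

For $v\in U_j\setminus U_{j-1}$, put $\tau(v)=\tau_j$. Let $v$ select $d$ edges of weight at least $\tau_j$ that join it to vertices of $U_j$. These exist by the definition of a core.

Apply Lemma 4.1 with $M=\lceil96a\varphi/d\rceil$. At most $d|U_j|/8$ edges of $G[U_j]$ are missing from $H$. Call a vertex *good* if at least $d/2$ of its selected edges lie in $H$. An edge is selected at most twice, so at least half of each $U_j$ is good. Consequently

$$\sum_{v\text{ good}}\tau(v)\ge\frac12\sum_j(\tau_j-\tau_{j+1})|U_j|\ge A_d/4.\tag{4}$$

By property 1 of Lemma 4.1, the selected edges of a vertex that lie in $H$ lead to a clique of $H$.

**The random subgraph.** Colour $H$ with $M$ colours and perform the following steps.

1. Make each vertex a *hub* or a *leaf* by an independent fair coin.
2. Throw each colour independently and uniformly into one of $B=\lceil2M/k\rceil$ bins. A bin with more than $k$ colours retains a uniformly random set of $k$ of them. Every other bin retains all its colours.
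3. Each good leaf considers its selected edges that lie in $H$ and lead to hubs. It chooses a bin that retains the colours of as many of these hubs as possible, and keeps the corresponding edges.

The hubs whose colours are retained by one bin induce a chordal subgraph of $H$ with clique number at most $k$. Different bins give disjoint sets of hubs. Each leaf is attached to a clique in one of these subgraphs. So the kept edges lie in a chordal graph of clique number at most $k+1$, and they form a graph of treewidth at most $k$.

**The fullest bin.** The logarithmic gain comes from the choice in step 3. Fix a good vertex $v$. With probability at least $1/4$, it is a leaf and considers $h\ge d/4$ hubs. Condition on such an outcome of step 1. These hubs form a clique, so their colours are distinct.

Put $\ell=\lceil c_1L\sqrt y\,\rceil$, where $c_1\le1$ is a small positive constant. Then $\ell\le k$ and $\ell\le2L\le h$. We claim that, with probability at least $1/2$, some bin receives at least $\ell$ of the $h$ colours.

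By (2), $B\ge x^{1/4}$ and $B=O(\varphi/(dk))$. The mean load $\nu=h/B$ therefore satisfies

$$\nu=\Omega(d^2k/\varphi)=\Omega(Ly^2).$$

If $\ell=1$ or $\ell\le\nu$, some bin always has load at least $\ell$. Otherwise $\ell\le2c_1L\sqrt y$. For a constant $C$ independent of $c_1$, we then have

$$\ell\ln(4\ell/\nu)\le2c_1L\sqrt y\,\ln(Cy^{-3/2})\le L/4\le\ln B.$$

The middle inequality holds for small $c_1$, because $\sqrt y\ln(Cy^{-3/2})$ is bounded on $(0,1]$.

Split the $h$ colours into $\ell$ groups of size at least $h/(2\ell)$. A given bin is hit by a given group with probability at least $1-e^{-\nu/(2\ell)}\ge\nu/(4\ell)$. It is therefore hit by all groups with probability at least $(\nu/(4\ell))^\ell\ge1/B$.

Bin loads are negatively associated (Dubhashi and Ranjan, 1998). In particular, the probability that all loads are below $\ell$ is at most the product of the individual probabilities. This product is at most $(1-1/B)^B<1/2$, which proves the claim.

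Now fix a bin that has received $\ell'\ge\ell$ of these colours. The other colours add at most $M/B\le k/2$ to it in expectation, so they add at most $k$ with probability at least $1/2$. In that event, the expected number of the $\ell'$ colours that the bin retains is at least $\ell'k/(\ell'+k)\ge\ell/2$.

Altogether, $v$ keeps at least $\ell/32$ edges in expectation, each of weight at least $\tau(v)$. No edge is counted twice, since only its leaf end can keep it. By (4), the expected weight is at least $\ell A_d/128$. This gives (3) and completes the proof of Lemma 3.4. ∎

## 5 Hard Instances

### 5.1 Locally Sparse Graphs

Call a graph *$(K,\ell)$-sparse* if every set of $s\le K$ vertices spans at most $\ell s/4$ edges.

**Lemma 5.1.** *For every integer $K\ge2$ and every real $r\ge2$, there are a positive integer $\ell=O(\ln r)$ and a $(K,\ell)$-sparse graph with $n$ vertices, $m$ edges and maximum degree $O(r\ell)$ such that*

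$$2r\ell n\le m=O\big(r^2K\min\{K,\ln r\}\big).$$

*Proof.* Round $r$ up to an integer. Put $B=400r$ and $\ell_0=4\lceil\log_2(30B)\rceil$.

If $K\le\ell_0$, take $\ell=2K$ and the complete graph on $8rK+1$ vertices.

Otherwise take $\ell=\ell_0$ and $n=BK$. Include each possible edge independently with probability $\pi=\ell/(12K)$. For $1\le s\le K$, the probability that some $s$-set spans at least $\ell s/4$ edges is at most

$$\binom ns\left(\frac{2es\pi}{\ell}\right)^{\ell s/4}\le\left[\frac{eBK}{s}\left(\frac{s}{2K}\right)^{\ell/4}\right]^s\le\big(eB\,2^{-\ell/4}\big)^s\le10^{-s}.$$

So sparsity fails with probability at most $1/9$.

The expected number of edges is $m_0=\binom n2\pi\ge16r\ell n$. By Chebyshev's inequality, there are at least $m_0/2$ edges with probability at least $0.9$.

Delete every edge that has an end meeting more than $20n\pi$ other edges. By Markov's inequality, a present edge is deleted with probability at most $0.1$. Hence more than $m_0/4$ edges are deleted with probability at most $0.4$.

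The three failure probabilities sum to less than $1$. So some outcome is sparse and has at least $m_0/4\ge2r\ell n$ edges left. Its maximum degree is at most $20n\pi+1=O(r\ell)$, which gives $m=O(r^2K\ln r)$. ∎

### 5.2 Potentials

The pseudo-expectation below follows the method of Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009). Codes of large dual distance were used in this way by Bhaskara et al. (2012). Here we measure the size of a linear form by the number of vertices it involves, which avoids losing a factor of the degree.

**Lemma 5.2.** *Take the graph of Lemma 5.1 with $K\ge32$, and put $t=\lfloor K/16\rfloor$. There are $0/1$ edge potentials on $q_0=\exp(O(\ln^2r))$ labels, with $q_0\ge4$ a power of two, such that $\mathrm{OPT}<m/r$. Some level-$t$ pseudo-expectation gives value $1$ to every edge potential.*

*Proof.* Let $\Delta$ be the maximum degree, and let $p$ be a power of two with $\Delta^2\le p<2\Delta^2$. A label is a polynomial of degree less than $\ell$ over $\mathbb F_p$, so $q_0=p^\ell$.

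At each vertex $v$, assign distinct points $a_{v,e}\in\mathbb F_p$ to the incident edges. For $e=uv$, define the linear form

$$\lambda_e(\sigma)=\sigma_u(a_{u,e})+\sigma_v(a_{v,e}).$$

The potential of $e$ is the indicator of $\lambda_e(\sigma)=\beta_e$, where $\beta_e\in\mathbb F_p$ is chosen below. All vertex potentials are zero.

**The optimum.** Choose the $\beta_e$ independently and uniformly. Put $z=2\ell n$. Since $m\le\Delta n/2$, we have $\binom mz\le(3m/z)^z<\Delta^z\le p^{z/2}$. A fixed configuration therefore satisfies at least $z$ edges with probability at most

$$\binom mzp^{-z}<p^{-\ell n}.$$

There are $p^{\ell n}$ configurations. Hence some choice of $\beta$ gives $\mathrm{OPT}<2\ell n\le m/r$. Fix this choice.

**Short derivations.** For a linear form $\lambda$ on configurations, let $|\lambda|$ be the number of vertices on which it depends. For $y\in\mathbb F_p^E$, put $\lambda_y=\sum_ey_e\lambda_e$. Let $V(y)$ be the set of ends of the edges with $y_e\ne0$. We claim that

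$$|V(y)|\le K\quad\Longrightarrow\quad|V(y)|\le2|\lambda_y|.\tag{5}$$

By sparsity, the edges with $y_e\ne0$ form a graph of average degree at most $\ell/2$ on $V(y)$. So at least half of its vertices have degree between $1$ and $\ell$. Evaluations at up to $\ell$ distinct points are linearly independent, so $\lambda_y$ depends on each such vertex. This proves (5).

Call $\lambda$ *derivable* if $\lambda=\lambda_y$ for some $y$ with $|V(y)|\le K/2$. Applying (5) to the difference of two such vectors shows that $y$ is unique.

**The pseudo-expectation.** Let $\chi(\xi)=(-1)^{\operatorname{Tr}\xi}$, where $\operatorname{Tr}$ is the trace from $\mathbb F_p$ to $\mathbb F_2$. The functions $\chi\circ\lambda$ with $|\lambda|\le2t$ form a basis of $\mathcal J_{2t}$. Define

$$\tilde{\mathbb E}[\chi\circ\lambda]=\begin{cases}\chi\big(\sum_ey_e\beta_e\big)&\text{if }\lambda=\lambda_y\text{ with }|V(y)|\le K/2,\\0&\text{if }\lambda\text{ is not derivable.}\end{cases}$$

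In particular $\tilde{\mathbb E}[1]=1$.

Among the forms with $|\lambda|\le t$, write $\lambda\sim\lambda'$ if $\lambda+\lambda'$ is derivable. By (5), the derivation involves at most $4t\le K/4$ vertices. The sum of two such derivations involves at most $K/2$ vertices, so it is again a derivation. Thus $\sim$ is an equivalence relation, and the values of $\tilde{\mathbb E}$ multiply along it.

It follows that the matrix with entries $\tilde{\mathbb E}[\chi\circ(\lambda+\lambda')]$ is block diagonal. On the class of a form $\lambda_0$, the block is the outer product of the vector $(\tilde{\mathbb E}[\chi\circ(\lambda+\lambda_0)])_\lambda$ with itself. The matrix is positive semidefinite, so $\tilde{\mathbb E}$ is a level-$t$ pseudo-expectation.

Finally, the potential of $e$ equals

$$\frac1p\sum_{\xi\in\mathbb F_p}\chi(\xi\beta_e)\,\chi(\xi\lambda_e(\sigma)).$$

Each $\xi\lambda_e$ is derivable, and each summand has pseudo-expectation $\chi(\xi\beta_e)^2=1$. ∎

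### 5.3 Drawings

Put $K=\lfloor c_2\kappa\rfloor$ for a small absolute constant $c_2>0$. Choose $\kappa_0\ge3$ large enough that $K\ge32$, and put $t=\lfloor K/16\rfloor$. Then $t=\Omega(\kappa)$.

We construct a graph $G=(V,E)$, drawn in the plane with crossing parameter at most $\varphi$, together with $0/1$ edge potentials and a level-$t$ pseudo-expectation satisfying

$$\mathrm{OPT}<|E|/r\qquad\text{and}\qquad\tilde{\mathbb E}[\psi_e]=1\ \text{ for all }e\in E.\tag{6}$$

**The range $r\ge2$.** One of $\sqrt\varphi/r$ and $\varphi/(r^2\ln r)$ is at least $\kappa/3$. In either case, $r^2K\min\{K,\ln r\}=O(c_2\varphi)$. So for small $c_2$ the graph of Lemma 5.1 has at most $\varphi$ edges. A generic straight-line drawing has fewer than $\varphi$ crossings on each edge, and Lemma 5.2 gives (6).

**The range $1<r<2$.** Put $s=\lfloor r/(2(r-1))\rfloor\ge1$. Since $1/\ln r\le r/(r-1)\le4s$, we have $\kappa\le6\varphi s$.

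Take the instance of Lemma 5.2 for ratio $2$. It has $m=O(K)$ edges, so $m\le\varphi s$ for small $c_2$. Draw it generically with straight lines. Subdivide each edge into $s$ edges with at most $\varphi$ crossings each.

On the path replacing $uv$, the first $s-1$ edges from $u$ reward equal labels, and the last edge carries the original potential. Every configuration violates more than $m/2$ of the original constraints, and so it violates more than $m/2$ of the new edges. Hence

$$\mathrm{OPT}<sm\left(1-\frac1{2s}\right)\le\frac{sm}{r}.$$

Extend the pseudo-expectation by substituting $\sigma_u$ for the label of every new vertex on this path. The substitution maps $\mathcal J_t$ into $\mathcal J_t$ and $\mathcal J_{2t}$ into $\mathcal J_{2t}$. So it preserves the level, and (6) holds.

*Proof of Theorem 1.2, parts 1 and 2.* Part 2 is immediate from (6).

For part 1, let $F$ be a subgraph of treewidth less than $t$. The pseudo-expectation gives consistent distributions on the bags of a tree decomposition of $F$. They satisfy each edge of $F$ with probability $1$. Gluing gives a configuration that satisfies every edge of $F$. Therefore $|E(F)|\le\mathrm{OPT}<|E|/r$. ∎

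### 5.4 Arbitrary Relaxations

Theorem 2.3 concerns Boolean variables. Writing each label in binary would lose a factor $\log_2q_0$ in the exponent of $q$. We avoid this loss by an encoding in which every nonconstant character of a label involves half of its bits.

*Proof of Theorem 1.2, part 3.* Take the instance (6). Choose $\theta$ with $r\cdot\mathrm{OPT}<\theta<|E|$, and put $f=\theta-\mathcal E$. Then $f>0$ and $\tilde{\mathbb E}[f]<0$. So $f$ is not a sum of squares of functions in $\mathcal J_t$.

Identify the labels with $\mathbb F_2^{\,j}$, where $q_0=2^j$, and put $b=2^j$. Let $W$ be the $j\times b$ matrix whose columns are all the vectors of $\mathbb F_2^{\,j}$. Every nonzero vector in its row space has weight $b/2$. For $z=(z_v)_{v\in V}$ with $z_v\in\mathbb F_2^{\,b}$, define

$$\hat f(z)=f\big((Wz_v)_{v\in V}\big).$$

**Degree.** We claim that $\deg_{\rm sos}\hat f>tb/2$. Suppose instead that $\hat f=\sum_ig_i^2$ with $\deg g_i\le tb/4$.

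Let $\mathcal C$ be the group of Fourier characters of $z$ that are functions of $(Wz_v)_v$. Split each $g_i$ into parts $g_{i,\Gamma}$, one for each coset $\Gamma$ of $\mathcal C$. Average the identity over a fibre $\{z:Wz_v=\sigma_v\text{ for all }v\}$.

Characters outside $\mathcal C$ average to zero on a fibre, so products of parts from different cosets disappear. For each nonzero part $g_{i,\Gamma}$, choose a character $\omega$ that occurs in it. Then $g_{i,\Gamma}^2=(\omega g_{i,\Gamma})^2$. Every character of $\omega g_{i,\Gamma}$ lies in $\mathcal C$ and has degree at most $tb/2$, so it involves at most $t$ vertices. Thus $\omega g_{i,\Gamma}$ is a function of $\sigma$ that belongs to $\mathcal J_t$.

This writes $f$ as a sum of squares from $\mathcal J_t$, a contradiction. The claim follows. Since $tb\ge8$, we get $\deg_{\rm sos}\hat f-2\ge tb/4$.

**Instances with $q$ labels.** Put $N=\lfloor q^{1/b}\rfloor$, and identify $N^b$ of the $q$ labels with tuples in $[N]^b$. For $x\in\{0,1\}^N$, decode the tuple $(i_1,\dots,i_b)$ as the original label $W(x_{i_1},\dots,x_{i_b})$.

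Define potentials $\psi^x$ on the same graph $G$ by applying the original potentials to the decoded labels. An edge gets value $0$ if either end has one of the remaining labels. The optimum for $\psi^x$ is at most the original $\mathrm{OPT}$.

Let $Q$ be a relaxation of size $R$ with gap at most $r$. Then each affine function $\mu\mapsto\theta-\langle\psi^x,\mu\rangle$ is nonnegative on $Q$.

For $S\subseteq[N]$ of size $b|V|$, list $S$ in increasing order and cut the list into $|V|$ tuples of length $b$. This gives a configuration $\sigma_S$ with

$$\theta-\langle\psi^x,\mu^{\sigma_S}\rangle=\hat f(x_S).$$

Lemma 2.2 and Theorem 2.3 now give

$$R+1\ge C_{\hat f}\,(N/\log N)^{tb/16}=q^{t/16-o(1)}\qquad(q\to\infty).$$

Hence $R\ge q^{t/20}$ for all sufficiently large $q$. ∎

## 6 Conclusion

For nonnegative pairwise potentials on graphs with at most $\varphi$ crossings per edge on a fixed surface, edge deletion followed by dynamic programming reaches ratio $r$ with exponent

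$$\Theta\!\left(1+\frac{\sqrt\varphi}{r}+\frac{\varphi}{r^2\ln r}\right).$$

In the worst case, this order cannot be improved by another choice of subgraphs or by the sum-of-squares hierarchy. Once the expression exceeds an absolute constant and the number of labels is large, no linear or semidefinite relaxation improves it either.

Two questions remain open. One is whether a standard complexity assumption gives the same lower bound against all algorithms over the whole range of $r$. The other is the optimal dependence on the genus.
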